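# On the flattening of Gaussian predictive densities for arbitrary location estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim N(\theta,I_n)$ be observed, and let the density of an independent $Y\sim N(\theta,rI_n)$ be estimated under Kullback–Leibler loss. Mukherjee and Johnstone showed that a location estimate with quadratic risk $q(\theta)$ yields a Gaussian predictive density with risk $\frac n2\log\{1+q(\theta)/(nr)\}+O(1)$, provided five regularity conditions hold. We prove that this level of risk is attainable without any conditions. For every measurable estimator, every $n$ and every $r$, a Gaussian density estimate with scalar covariance has risk at most
$$\frac n2\log\Big(1+\frac{q(\theta)}{nr}\Big)+\frac1{2\{r+q(\theta)/n\}^2}\qquad\text{for all }\theta .$$
The constant $1/2$ in the remainder is sharp. The density is recentered, but a bounded remainder is already possible when the center moves by $O(\sqrt{\log n})$ predictive standard deviations in Euclidean norm. With no movement it can be impossible, even if the loss is concentrated. We also find the exact constant in the linear oracle inequality for this family, and we treat regression designs and blockwise scales.

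*Keywords:* predictive density, Kullback–Leibler risk, variance expansion, shrinkage, oracle inequality, minimax theorem.

## 1. Introduction and main result

### 1.1. Background

A predictive density estimates the whole law of a future observation from past data. We work in the regression model of George and Xu (2008). The past $X$ and the future $Y$ are independent, and the matrices $A,B$ and both variances are known.

**Homoscedastic Gaussian Predictive Model**
$$\textbf{M.1}\qquad X\sim N(A\beta,\sigma_p^2I_n),\qquad Y\sim N(B\beta,\sigma_f^2I_m).$$

Most of our statements concern the following special case.

**Orthogonal Gaussian Predictive Model**
$$\textbf{M.2}\qquad X\sim N(\theta,\sigma_p^2I_n),\qquad Y\sim N(\theta,\sigma_f^2I_n).$$

We rescale so that $\sigma_p^2=1$ and $\sigma_f^2=r\in(0,\infty)$. If $p_\theta$ is the density of $Y$, the predictive risk of an estimate $\hat p$ is
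$$\rho(\theta,\hat p)=\mathbb E_\theta\int p_\theta(y)\log\frac{p_\theta(y)}{\hat p(y\mid X)}\,dy .$$

A simple way to build $\hat p$ is to center a normal density at a point estimate and enlarge, or *flatten*, its variance to allow for the estimation error. The right amount of flattening depends on the quadratic risk of the point estimate, which is unknown. We ask what this ignorance costs.

**Our Contributions.** Komaki (2001), George, Liang and Xu (2006) and Brown, George and Xu (2008) linked point estimation with prediction for Bayes predictive densities, which are generally not Gaussian. Within the Gaussian family, Fourdrinier et al. (2011) improved plug-in densities by expanding the variance, and Xu and Zhou (2011) proved an oracle inequality for empirical Bayes linear shrinkage. Okudo and Komaki (2022) studied the Bayes rules of the family.

The closest work is Theorem 1.1 of Mukherjee and Johnstone (2012), cited below as MJ. It shows that the cost is bounded when the loss concentrates and an accurate estimate of the risk is available. Later work on risk estimation bears on the second requirement. The second order Stein formula of Bellec and Zhang (2021) controls Stein's unbiased risk estimate for estimators with square integrable gradient. The coupled bootstrap of Oliveira, Lei and Tibshirani (2021) needs no smoothness, but it is unbiased for the risk at an increased noise level.

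We do not estimate the risk of the given estimator. Instead we compare Bayes risks under an arbitrary prior and apply a minimax argument. This removes all the conditions and gives a sharp finite-sample constant. In return, the center must be allowed to move slightly, which we show is unavoidable, and the density is not given in closed form. On compact parameter sets we identify it as the Bayes rule for the solution of a concave maximization problem. We do not give an efficient algorithm.

### 1.2. Description of the main results

**Notation and Preliminaries.** Let $g[\hat\mu,\hat c]$ denote the density estimate $N(\hat\mu(X),r\hat c(X)I)$. Let $\mathcal G[1]$ be the class of all such estimates, with $\hat\mu$ and $\hat c>0$ measurable. In M.2,
$$\rho(\theta,g[\hat\mu,\hat c])=\mathbb E_\theta\Big\{\frac n2\Big(\log\hat c+\frac1{\hat c}-1\Big)+\frac{\|\hat\mu-\theta\|^2}{2r\hat c}\Big\}.\tag{1}$$
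For a location estimate $\hat\theta$ put
$$L=\|\hat\theta(X)-\theta\|^2,\qquad q(\theta)=\mathbb E_\theta L,\qquad V(\theta)=\operatorname{Var}_\theta L .$$
Following MJ, the ideal flattening coefficient and the optimal risk around $\hat\theta$ are
$$\mathrm{IF}_\theta(\hat\theta)=1+\frac{q(\theta)}{nr},\qquad \rho_0(\theta,\hat\theta)=\inf_{\hat c}\rho(\theta,g[\hat\theta,\hat c]).$$
The infimum is taken separately at each $\theta$, so $\rho_0$ is an oracle risk.

The Reasonable Asymptotic Square Loss (RASL) conditions of MJ are as follows.

- **P1.** $q(\theta)=O(n)$.
- **P2.** $V(\theta)=O(n)$.
- **P3.** Some statistic $\hat U$ satisfies $|\mathbb E_\theta\hat U-q(\theta)|=O(\sqrt n)$, $\operatorname{Var}_\theta\hat U=O(n)$ and $\operatorname{Var}_\theta\{(1+\hat U/(nr))^{-1}\}=O(1/n)$.

Under these conditions, their theorem says that $\rho_0(\theta,\hat\theta)$ and the risk of $g[\hat\theta,1+\hat U/(nr)]$ both equal $\frac n2\log\mathrm{IF}_\theta(\hat\theta)+O(1)$.

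**Results.** Our main theorem assumes nothing about the estimator. Where $q(\theta)=\infty$ its risk bounds are vacuous.

**Theorem 1.1.** *In M.2, let $\hat\theta:\mathbb R^n\to\mathbb R^n$ be measurable and let $r>0$.*

*(a) For every $n\ge1$ there is $g\in\mathcal G[1]$ such that, for all $\theta\in\mathbb R^n$,*
$$\rho(\theta,g)\le\frac n2\log\mathrm{IF}_\theta(\hat\theta)+\frac1{2\{r+q(\theta)/n\}^2}.\tag{2}$$

*(b) For every $n\ge2$ and $\eta\in(0,1)$ there is $g=g[\hat\mu,\hat c]$ such that*
$$\|\hat\mu(x)-\hat\theta(x)\|^2\le\frac{64\log n}{\eta^2r}\,\hat c(x)\qquad\text{for all }x,\tag{3}$$
*and, for all $\theta\in\mathbb R^n$,*
$$\rho(\theta,g)\le\frac n2\log\mathrm{IF}_\theta(\hat\theta)+\frac1{2(1-\eta)^2\{r+q(\theta)/n\}^2}+\frac\eta n.\tag{4}$$

The total variance of $g[\hat\mu,\hat c]$ is $nr\hat c$. For fixed $r$ and $\eta$, the squared displacement in (3) is a fraction $O(n^{-1}\log n)$ of it.

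The theorem covers discontinuous rules such as best subset selection. It also converts every oracle inequality $q(\theta)\le q^*(\theta)+\delta$, with $\delta\ge0$, into
$$\rho(\theta,g)\le\frac n2\log\Big(1+\frac{q^*(\theta)}{nr}\Big)+\frac\delta{2r}+\frac1{2r^2}.$$
To compare with $\rho_0$, only the variance of the loss is needed.

**Corollary 1.1.** *Let $g$ be as in Theorem 1.1(a). Whenever $q(\theta)<\infty$,*
$$0\le\frac n2\log\mathrm{IF}_\theta(\hat\theta)-\rho_0(\theta,\hat\theta)\le\frac{V(\theta)}{2nr^2},
\qquad
\rho(\theta,g)-\rho_0(\theta,\hat\theta)\le\frac{1+V(\theta)/n}{2r^2}.$$

Thus both conclusions of MJ's theorem hold, for the recentered density, under P2 alone.

Next we show that the constant in (2) cannot be lowered, even for the James–Stein estimator $\hat\theta^{JS}=\{1-(n-2)/\|X\|^2\}X$. Define the ideal linear risk
$$\mathrm{IL}(\theta)=\frac n2\log\Big(1+\frac1r\cdot\frac{\|\theta\|^2}{n+\|\theta\|^2}\Big).$$

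**Theorem 1.2.** *For each $r>0$,*
$$\lim_{n\to\infty}\ \inf_{g\in\mathcal G[1]}\ \sup_{\theta\in\mathbb R^n}\Big\{\rho(\theta,g)-\frac n2\log\mathrm{IF}_\theta(\hat\theta^{JS})\Big\}=\frac1{2r^2},\tag{5}$$
$$\lim_{n\to\infty}\ \inf_{g\in\mathcal G[1]}\ \sup_{\theta\in\mathbb R^n}\big\{\rho(\theta,g)-\mathrm{IL}(\theta)\big\}=\frac1r+\frac1{2r^2}.\tag{6}$$
*In both cases the limit is an upper bound for every $n\ge3$.*

For the regret in (6), the earlier bounds concern explicit empirical Bayes densities. They are $0.1r^{-1}+5.3r^{-3/2}+18.1r^{-2}+1.7r^{-3}$, due to MJ, and $2r^{-1}+5r^{-2}+4r^{-3}$, due to Xu and Zhou; see displays (12) and (13) of MJ.

If the center is held fixed, P3 cannot be dropped.

**Theorem 1.3.** *Fix $r>0$. There are finite sets $\Theta_n\subset\mathbb R^n$, estimators $\hat\theta$ satisfying P1 and P2 uniformly on $\Theta_n$, and a constant $c_r>0$ such that, for all large $n$,*
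$$\inf_{\hat c}\ \max_{\theta\in\Theta_n}\Big\{\rho(\theta,g[\hat\theta,\hat c])-\frac n2\log\mathrm{IF}_\theta(\hat\theta)\Big\}\ge c_r\sqrt{\log n}.$$

Finally, Theorem 1.1(a) extends to exactly those designs in which the future mean is estimable.

**Theorem 1.4.** *In M.1, suppose that $B=KA$ for an $m\times n$ matrix $K$, and put $\kappa=\operatorname{tr}\{(KK^\top)^2\}$. Let $\hat\zeta$ be any estimator of $B\beta$, with quadratic risk $q(\beta)$. There is $g\in\mathcal G[1]$ such that, for all $\beta$,*
$$\rho(\beta,g)\le\frac m2\log\Big(1+\frac{q(\beta)}{mr}\Big)+\frac{\kappa}{2m\{r+q(\beta)/m\}^2}.$$
*If no such $K$ exists, the inequality fails for $\hat\zeta=0$ with any bounded remainder.*

One may take $K=BA^+$, in which case $KK^\top=B(A^\top A)^+B^\top$.

### 1.3. Organization of the paper

Section 2 proves Theorems 1.1 and 1.4 and Corollary 1.1. Section 3 proves Theorems 1.2 and 1.3. The Appendix contains an inequality for Gaussian quadratic forms and the minimax lemma.

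## 2. Optimal flattening in $\mathcal G[1]$ without the RASL conditions

**Heuristic Idea.** An oracle would use the precision $w(\theta)=1/\mathrm{IF}_\theta(\hat\theta)$. Given a prior, we imitate it by $h(X)=\mathbb E(w\mid X)$. By convexity, this averaging lowers the first term of (1) by an amount of order $n\,\mathbb E(w-h)^2$. It may raise the second term. After the center is adjusted, however, the rise is controlled by the covariance of $w-h$ with $\|X-\theta\|^2-n$. That variable has variance $2n$ whatever the prior and the estimator, so the net cost is bounded. A minimax argument then removes the prior.

### 2.1. Determining $\rho_0$

Write $F(v)=\log(1+v/r)$. For $v\ge0$,
$$\min_{c>0}\Big\{\log c+\frac{1+v/r}{c}-1\Big\}=F(v),\quad\text{attained at }c=1+v/r.\tag{7}$$
The next lemma is an explicit form of the argument in Section 2.3 of MJ.

**Lemma 2.1.** *If $q=q(\theta)<\infty$, then $\rho_0(\theta,\hat\theta)=\frac n2\mathbb E_\theta F(L/n)$ and*
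$$0\le\frac n2F(q/n)-\rho_0(\theta,\hat\theta)\le\frac{V(\theta)}{2r(nr+q)}.$$

*Proof.* The identity follows by applying (7) inside (1), and the lower bound is Jensen's inequality. For the upper bound, take expectations in
$$\log\frac{nr+q}{nr+L}\le\frac{q-L}{nr+L}\le\frac{q-L}{nr+q}+\frac{(q-L)^2}{nr(nr+q)}.\qquad\square$$

### 2.2. Upper bound for the Bayes risk

To treat both models together, let
$$X=\theta+Z,\quad Z\sim N(0,I_n),\qquad Y\sim N(\zeta,rI_m),\quad\zeta=K\theta,$$
where $K\ne0$. Let $\hat\zeta$ be an estimator of $\zeta$ with quadratic risk $q(\theta)$. Formula (1) holds with $m$ and $\zeta$ in place of $n$ and $\theta$. Put
$$\Xi=\|KZ\|^2-\operatorname{tr}(KK^\top),\qquad\text{so that}\quad\mathbb E\,\Xi=0,\quad\operatorname{Var}\Xi=2\kappa .$$

Fix a prior $\pi$ with compact support on which $q$ is bounded. In this subsection $\mathbb E$ refers to the joint law of $(\theta,X)$. For $s\in[0,1)$ define
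$$\bar\zeta=\mathbb E(\zeta\mid X),\qquad d=\hat\zeta-\bar\zeta,\qquad\Gamma=\frac{s^2}{1-s^2},$$
$$\hat\mu_s=\bar\zeta+sd,\qquad\hat c_s=1+\frac{\mathbb E(\|\hat\mu_s-\zeta\|^2\mid X)}{mr}.\tag{8}$$

Let $w=w(\theta)\le1$ be measurable and bounded away from zero on the support of $\pi$. Put
$$h=\mathbb E(w\mid X),\qquad t=\frac wh,\qquad D=t-1-\log t,\qquad\Lambda=w\log t-w+h .$$
Then $D\ge0$ and $\Lambda\ge0$. Also $\mathbb E(t\mid X)=1$, so $\mathbb E\log t=-\mathbb ED$.

The following comparison is the main step. Its ingredients are the differentiation formulas for posterior moments (Brown, 1971) and Gaussian integration by parts (Stein, 1981). The identity for $\mathbb E(\Xi\Lambda)$ in the proof is a form of de Bruijn's identity for relative entropy.

**Lemma 2.2.** *With this notation,*
$$\mathbb E\big(h\|\hat\mu_s-\zeta\|^2\big)-\mathbb E\big(w\|\hat\zeta-\zeta\|^2\big)\le\mathbb E(\Xi\,w\log t)+\Gamma\,\mathbb E(\Xi\Lambda).$$

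*Proof.* Let $\mathcal Lf=\operatorname{tr}(K\nabla^2f\,K^\top)$, with derivatives taken in $x$. The posterior is proportional to $e^{x^\top\theta-\|\theta\|^2/2}\pi(d\theta)$. Hence $h$ is smooth, with bounded first and second derivatives, and
$$K\nabla h=\mathbb E\{w(\zeta-\bar\zeta)\mid X\},\qquad
\mathcal Lh=\mathbb E\{(w-h)\|\zeta-\bar\zeta\|^2\mid X\}.$$
Expanding both squares about $\bar\zeta$ and then maximizing over $d$ gives
$$\begin{aligned}
\mathbb E\big(h\|\hat\mu_s-\zeta\|^2-w\|\hat\zeta-\zeta\|^2\mid X\big)
&=-(1-s^2)h\|d\|^2+2d^\top K\nabla h-\mathcal Lh\\
&\le(1+\Gamma)\frac{\|K\nabla h\|^2}{h}-\mathcal Lh .
\end{aligned}\tag{9}$$

At fixed $\theta$, two integrations by parts give $\mathbb E_\theta\{\Xi f(X)\}=\mathbb E_\theta\mathcal Lf(X)$ for smooth $f$ with bounded first and second derivatives. Taking $f=w(\theta)-h$ and averaging over $\theta$, we get
$$\mathbb E\{\Xi(w-h)\}=-\mathbb E\mathcal Lh .$$
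Taking $f=\Lambda$ and using $\mathbb E(w\mid X)=h$, we get
$$\mathbb E(\Xi\Lambda)=\mathbb E\Big\{\Big(1-\frac wh\Big)\mathcal Lh+\frac{w\|K\nabla h\|^2}{h^2}\Big\}=\mathbb E\frac{\|K\nabla h\|^2}{h}.$$
Substitute these identities in the expectation of (9), and use $\Lambda+w-h=w\log t$. $\square$

We now choose $w$ slightly smaller than the oracle precision. This keeps $t$ away from zero and gives the sharp constant for all $r$.

**Lemma 2.3.** *Let $\eta\in[0,1)$, and define $w$ by*
$$\frac1{w^2}=\frac1{w_*^2}+\frac1{\bar w^2},\qquad\text{where}\quad w_*=\Big(1+\frac{q(\theta)}{mr}\Big)^{-1},\quad\bar w=\frac{(1-\eta)mr}{2\sqrt\kappa}.$$
*Then*
$$\int\rho(\theta,g[\hat\mu_s,\hat c_s])\,d\pi\le\int\bar\rho_\eta\,d\pi+\frac12\,\mathbb E\Big(\frac\Gamma r\,\Xi\Lambda-\eta mD\Big),\tag{10}$$
*where*
$$\bar\rho_\eta(\theta)=\frac m2\log\Big(1+\frac{q(\theta)}{mr}\Big)+\frac\kappa{2m(1-\eta)^2\{r+q(\theta)/m\}^2}.$$

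*Proof.* Let $R$ be the left side of (10). By (7), $\hat c_s$ minimizes the posterior expected loss among scales used with the center $\hat\mu_s$. Replacing it by $1/h$ therefore gives
$$2R\le\mathbb E\big\{m(h-1-\log h)+r^{-1}h\|\hat\mu_s-\zeta\|^2\big\}.$$
Now $\mathbb E(h-1-\log h)=\mathbb E(w-1-\log w)-\mathbb ED$. By Lemma 2.2,
$$\begin{aligned}
2R\le{}&\mathbb E\Big\{m(w-1-\log w)+\frac{wq}r\Big\}
+\mathbb E\Big\{\frac{\Xi\,w\log t}r-(1-\eta)mD\Big\}\\
&+\mathbb E\Big(\frac\Gamma r\,\Xi\Lambda-\eta mD\Big).
\end{aligned}\tag{11}$$

Put $y=w/w_*\in(0,1)$, so that $y^2=1-w^2/\bar w^2$ and $y^{-2}-1=w_*^2/\bar w^2$. The first integrand in (11) equals
$$m\log(1/w_*)+m(y-1-\log y).$$
The second equals
$$(1-\eta)m\{(1+\xi)\log t-t+1\},\qquad\xi=\frac{w\,\Xi}{(1-\eta)mr}.$$

Condition on $\theta$. Then $\xi$ is a nonnegative linear combination of independent centered $\chi_1^2$ variables, and its variance $\sigma^2$ satisfies $2\sigma^2=w^2/\bar w^2<1$. Since $w\le\bar w$ at every parameter value, $h\le\bar w$. Hence $t\ge w/\bar w=\sqrt2\,\sigma$. Lemma A.1 now bounds the conditional expectation of the second integrand by
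$$-\frac{(1-\eta)m}4\log(1-2\sigma^2)\le-\frac m2\log y .$$

Writing $y=e^{-u}$ with $u>0$, we have
$$y-1-\frac32\log y\le\frac u2+\frac{u^2}2\le\frac{e^{2u}-1}4=\frac{w_*^2}{4\bar w^2}
=\frac\kappa{m^2(1-\eta)^2(r+q/m)^2}.$$
So the first two terms of (11) add up to at most $2\int\bar\rho_\eta\,d\pi$. $\square$

### 2.3. Removing the prior

Let $\Theta=\{\theta:q(\theta)<\infty\}$. If $\Theta$ is empty, $g[\hat\zeta,1]$ meets all the requirements, so assume it is not.

For a finitely supported prior on $\Theta$, the rule (8) has $\hat c_s\ge1$. Its loss at $\theta$ is at most a constant multiple of $1+\|\hat\zeta(X)\|^2$, because $\bar\zeta$ is bounded. It therefore has finite risk throughout $\Theta$, as Lemma A.2 requires.

*Proof of Theorems 1.1(a) and 1.4.* Take $s=\eta=0$. The last term of (10) vanishes. Lemma A.2 with $M=\infty$ then gives one $g\in\mathcal G[1]$ with $\rho(\theta,g)\le\bar\rho_0(\theta)$ for all $\theta\in\Theta$. For $K=I_n$ we have $\kappa=m=n$, and this is (2). For M.1, restrict the bound to $\theta=A\beta$. The case $K=0$ is trivial, since the law of $Y$ is then known.

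If $B$ is not of the form $KA$, there is $\beta_0$ with $A\beta_0=0$ and $B\beta_0\ne0$. Along $\beta=u\beta_0$ the law of $X$ does not change. For any $g[\hat\mu,\hat c]$, there is an event of positive probability on which $\hat\mu$ and $\hat c$ are bounded. The risk thus grows at least like $u^2$. For $\hat\zeta=0$ the proposed bound grows like $\log u$. $\square$

*Proof of Theorem 1.1(b).* Here $K=I_n$ and $\Xi=\|Z\|^2-n$. Put $T=16\sqrt{n\log n}$, and choose $s$ so that $\Gamma=\eta nr/T$.

We first bound the displacement. By (8), $\hat c_s\ge s^2\|d\|^2/(nr)$ and $\hat\mu_s-\hat\theta=-(1-s)d$. Also $s^{-1}-1=\sqrt{1+1/\Gamma}-1\le1/(2\Gamma)$. Therefore
$$\|\hat\mu_s-\hat\theta\|^2\le\frac{nr}{4\Gamma^2}\,\hat c_s=M\hat c_s,\qquad M=\frac{64\log n}{\eta^2r}.$$

Next we bound the last term of (10). Since $w,h\le1$,
$$0\le\Lambda=\int_h^w\frac{w-u}u\,du\le\int_h^w\frac{w-u}{u^2}\,du=D .$$
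Thus $\Xi\Lambda\le TD+(\Xi-T)_+\Lambda$, and
$$\mathbb E\Big(\frac\Gamma r\,\Xi\Lambda-\eta nD\Big)\le\frac{\eta n}T\,\|(\Xi-T)_+\|_2\,\|\Lambda\|_2.\tag{12}$$
We have $\Lambda\le1+(\log t)_+$, $(\log t)_+^2\le t$ and $\mathbb Et=1$. Hence $\|\Lambda\|_2\le2$.

Laurent and Massart (2000, Lemma 1) show that $\mathbb P(\Xi\ge2\sqrt{nx}+2x)\le e^{-x}$ for $x>0$. With $x=8\log n$ and $\log n\le n/e$, this gives $\mathbb P(\Xi>T)\le n^{-8}$. Since $\mathbb E\,\Xi^4=12n^2+48n\le60n^2$,
$$\|(\Xi-T)_+\|_2\le(\mathbb E\,\Xi^4)^{1/4}\,\mathbb P(\Xi>T)^{1/4}\le3n^{-3/2}.$$
So (12) is at most $3\eta/(8n\sqrt{\log n})\le\eta/n$. Lemma A.2, with this $M$ and the bound $\bar\rho_\eta+\eta/n$, yields (3) and (4). $\square$

*Proof of Corollary 1.1.* Combine Lemma 2.1 with (2). $\square$

### 2.4. Decision theoretic implications

**Form of the density.** Let $g_\pi=g[\hat\mu_0,\hat c_0]$ be the rule (8) with $s=0$. This is the Bayes rule within $\mathcal G[1]$, called the Bayes extended estimator by Okudo and Komaki (2022).

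Let $\Theta_0$ be compact, with $q$ finite and continuous on it. For priors on $\Theta_0$ put
$$\Phi(\pi)=\int\{\rho(\theta,g_\pi)-\bar\rho_0(\theta)\}\,d\pi .$$
The Bayes risk is an infimum over rules with $\hat\mu$ and $\hat c\ge1$ bounded, and such rules have continuous risk. So $\Phi$ is concave and weakly upper semicontinuous, and it has a maximizer $\pi^*$. By Lemma 2.3, $\Phi(\pi^*)\le0$.

The rule $g_{\pi^*}$ has risk at most $\bar\rho_0$ on $\Theta_0$. To see this, let $\pi_\epsilon=(1-\epsilon)\pi^*+\epsilon\delta_\theta$. Then
$$\Phi(\pi^*)\ge\Phi(\pi_\epsilon)\ge(1-\epsilon)\Phi(\pi^*)+\epsilon\{\rho(\theta,g_{\pi_\epsilon})-\bar\rho_0(\theta)\}.$$
Hence $\rho(\theta,g_{\pi_\epsilon})\le\bar\rho_0(\theta)$, and bounded convergence gives the claim as $\epsilon\to0$.

**Blockwise scales.** In M.2, split the coordinates into blocks of sizes $n_j$. Let $q_j(\theta)$ be the risk of $\hat\theta$ on block $j$; the estimator may use all of $X$ in each block. Apply Theorem 1.4 to each coordinate projection, for which $\kappa=m=n_j$, and multiply the resulting densities. This gives a product Gaussian estimate with
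$$\rho(\theta,g)\le\sum_j\Big[\frac{n_j}2\log\Big(1+\frac{q_j(\theta)}{n_jr}\Big)+\frac1{2\{r+q_j(\theta)/n_j\}^2}\Big].$$

## 3. Lower bounds on the cost of flattening

### 3.1. The sharp constant and the linear oracle inequality

*Proof of Theorem 1.2.* For $n\ge3$, the James–Stein risk is $n-(n-2)^2\mathbb E_\theta\|X\|^{-2}$ (Stein, 1981). The Poisson mixture representation of $\|X\|^2$ and Jensen's inequality give $\mathbb E_\theta\|X\|^{-2}\ge(n-2+\|\theta\|^2)^{-1}$. The risk is therefore at most $2+n\|\theta\|^2/(n+\|\theta\|^2)$. As $F'\le1/r$,
$$\frac n2\log\mathrm{IF}_\theta(\hat\theta^{JS})\le\mathrm{IL}(\theta)+\frac1r.\tag{13}$$
Both upper bounds follow from (2) and (13). By (13), it remains only to prove the lower bound in (6).

Fix $\epsilon\in(0,1)$. Let $v$ have a smooth density supported on $[\epsilon/2,\epsilon]$, vanishing at the endpoints and with finite Fisher information $I_0$. Given $v$, let $\theta\sim N(0,\frac v{1-v}I_n)$. Then
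$$X\mid v\sim N\big(0,(1-v)^{-1}I_n\big),\qquad\theta\mid X,v\sim N(vX,vI_n).$$
The function $\mathrm{IL}$ is concave in $\|\theta\|^2$, so
$$\mathbb E\,\mathrm{IL}(\theta)\le\frac n2\,\mathbb EF(v).\tag{14}$$

Put $\hat v=\mathbb E(v\mid X)$, $\omega=\operatorname{Var}(v\mid X)$ and $S=\|X\|^2/n$. The posterior covariance of $\theta$ has trace $n(\hat v+\omega S)$. By (7), every member of $\mathcal G[1]$ has Bayes risk at least $\frac n2\mathbb EF(\hat v+\omega S)$.

We have $\hat v,\omega\le\epsilon$. Moreover $F'\ge(r+2\epsilon)^{-1}$ on $[0,2\epsilon]$ and $-F''\ge(r+\epsilon)^{-2}$ on $[0,\epsilon]$. Hence
$$F(\hat v+\omega S)\ge\mathbb E\{F(v)\mid X\}+\frac\omega{2(r+\epsilon)^2}+\frac{\omega\,\mathbb I\{S\ge1\}}{r+2\epsilon}.\tag{15}$$
The indicator is harmless, because
$$n\,\mathbb E(\omega\,\mathbb I\{S<1\})\le n\,\mathbb P\{\chi_n^2<n(1-\epsilon/2)\}\to0 .$$

The Fisher information in $X$ about $v$ is $I(v)=n/\{2(1-v)^2\}$. The van Trees inequality (Gill and Levit, 1995) states that $\mathbb E\omega\ge\{\mathbb EI(v)+I_0\}^{-1}$. Thus $\liminf\frac n2\mathbb E\omega\ge(1-\epsilon)^2$. Together with (14) and (15), this gives
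$$\liminf_{n\to\infty}\ \inf_g\sup_\theta\{\rho(\theta,g)-\mathrm{IL}(\theta)\}\ge(1-\epsilon)^2\Big\{\frac1{r+2\epsilon}+\frac1{2(r+\epsilon)^2}\Big\}.$$
Let $\epsilon\to0$. $\square$

### 3.2. Violation of P3 at a fixed center

We construct an estimator whose loss is nearly determined by $\theta$ but is not well determined by $X$.

*Proof of Theorem 1.3.* Throughout, $n$ is large. Put
$$k=\lfloor\sqrt n\rfloor,\qquad a=\sqrt{(\log n)/2},\qquad\tau=a^{-1}\log a,$$
$$\Theta_n=\{(a\epsilon_1,\dots,a\epsilon_k,0,\dots,0):\epsilon_i=\pm1\}.$$
Let $\phi$ be the standard normal density. A variable $N\sim N(a,1)$ has density $\phi(a)e^{ax-x^2/2}$, and $\phi(a)\asymp n^{-1/4}$. Integration gives
$$\begin{aligned}
p_1&:=\mathbb P(|N|\le\tau)\sim\phi(a),\\
p_2&:=\mathbb P(N<-\tau)\le\phi(a)/a^2,\\
p_3&:=\mathbb P(|N|\le1/a)\sim(e-e^{-1})\phi(a)/a .
\end{aligned}$$
Define $b>0$ by $b^2=n/(4kp_1)$. Then $b\asymp n^{3/8}$ and $abk=o(n)$.

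*The estimator.* Let $W=\{i\le k:|X_i|\le\tau\}$ and
$$H=n-|W|(a^2+b^2)+2ab\sum_{i\le k,\ i\notin W}\operatorname{sign}X_i .$$
Set
$$\hat\theta_i=\begin{cases}-b,&i\in W,\\ a\operatorname{sign}X_i,&i\le k,\ i\notin W,\\ 0,&k<i<n,\\ \sqrt{H_+},&i=n.\end{cases}$$
Write $E_i=\mathbb I\{\epsilon_iX_i<-\tau\}$. For $i\le k$ outside $W$ we have $\operatorname{sign}X_i=\epsilon_i(1-2E_i)$. Summing the coordinate losses and using $H_+=H+H_-$, we get
$$L=n+2ab\sum_{i\le k}\epsilon_i+4a\sum_{i\le k}(a-b\epsilon_i)E_i+H_- .\tag{16}$$

*Conditions P1 and P2.* Under each $\theta\in\Theta_n$, $|W|$ is Binomial$(k,p_1)$, and $kp_1\asymp n^{1/4}$. By Chernoff's bound, the event $G=\{|W|\le2kp_1\}$ has $\mathbb P_\theta(G^c)\le e^{-kp_1/3}$.

On $G$ we have $H\ge n/2-o(n)>0$, while $H_-\le k(a+b)^2\le n^2$ always. So $\mathbb E_\theta H_-^2=o(1)$. The $E_i$ are independent Bernoulli$(p_2)$ variables. Hence (16) gives, uniformly on $\Theta_n$,
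$$q(\theta)=n+o(n),\qquad V(\theta)\le32a^2(a+b)^2kp_2+o(1)=O(n).$$

*The lower bound.* Give $\Theta_n$ the uniform prior. Conditionally on $X$, the $\epsilon_i$ are independent with variances $\operatorname{sech}^2(aX_i)$. Since $1/a\le\tau$ and $4\operatorname{sech}^2(1)>1$,
$$\operatorname{Var}(L\mid X)\ge\sum_{i\in W}4a^2b^2\operatorname{sech}^2(aX_i)\ge a^2b^2\,\#\{i\le k:|X_i|\le1/a\}.$$
By (7) and Lemma 2.1, every $\hat c$ satisfies
$$\mathbb E\{\rho(\theta,g[\hat\theta,\hat c])-\rho_0(\theta,\hat\theta)\}\ge\frac n2\,\mathbb E\Big[F\big(\mathbb E(L\mid X)/n\big)-\mathbb E\{F(L/n)\mid X\}\Big].$$
The bracket is nonnegative by concavity. The event $G$ depends only on $X$, and on it (16) shows that $L\le2n$ for every $\theta\in\Theta_n$. Since $-F''\ge(r+2)^{-2}$ on $[0,2]$, the right side is at least
$$\frac{\mathbb E\{\mathbb I_G\operatorname{Var}(L\mid X)\}}{4n(r+2)^2}\ge\frac{a^2b^2k\{p_3-\mathbb P(G^c)\}}{4n(r+2)^2}\sim\frac{(e-e^{-1})\,a}{16(r+2)^2}.$$
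Finally, Lemma 2.1 and P2 give $\rho_0(\theta,\hat\theta)\ge\frac n2\log\mathrm{IF}_\theta(\hat\theta)-O(1)$ uniformly on $\Theta_n$. As $a\asymp\sqrt{\log n}$, the theorem follows. $\square$

## Appendix

**Lemma A.1.** *Let $\xi=\sum_jb_j(Z_j^2-1)$ be a finite sum, with $b_j\ge0$ and the $Z_j$ independent standard normal. Suppose that $\sigma^2=2\sum_jb_j^2\in(0,1/2)$. Put $t_0=\sqrt2\,\sigma$ and*
$$\Psi(x)=\sup_{t\ge t_0}(x\log t-t+1),\qquad x\in\mathbb R .$$
*Then $\mathbb E\Psi(1+\xi)\le-\frac14\log(1-2\sigma^2)$.*

*Proof.* Let $f$ be Lipschitz, with $|f'|\le Q$ almost everywhere for a bounded nonincreasing function $Q$. Let $u\in(0,1]$. Integration by parts gives
$$\mathbb E\{\xi f(1+u\xi)\}=2u\sum_jb_j^2\,\mathbb E\{Z_j^2f'(1+u\xi)\}.$$
Given the other coordinates, $Q(1+u\xi)$ is nonincreasing in $Z_j^2$. Its covariance with $Z_j^2$ is therefore nonpositive, and
$$|\mathbb E\{\xi f(1+u\xi)\}|\le u\sigma^2\,\mathbb EQ(1+u\xi).\tag{17}$$

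Put $\psi(x)=1/\max(x,t_0)$ and $J_k=\mathbb E\psi^k(1+u\xi)$, so that $J_0=1$. We have $x\psi(x)\le1$ and $|(\psi^k)'|\le k\psi^{k+1}$. By (17),
$$J_{k-1}\ge\mathbb E\{(1+u\xi)\psi^k(1+u\xi)\}\ge J_k-ku^2\sigma^2J_{k+1}.$$
Since $J_3\le J_1/t_0^2=J_1/(2\sigma^2)$, the case $k=2$ gives $J_2\le2J_1$. The case $k=1$ then gives
$$J_1\le\frac1{1-2u^2\sigma^2}.$$

The supremum defining $\Psi(x)$ is attained at $t=\max(x,t_0)$. So $\Psi(1)=0$, $\Psi'(x)=\log\max(x,t_0)$, and $0\le\Psi''\le\psi$ almost everywhere. Applying (17) with $f=\Psi'$ and $Q=\psi$,
$$\mathbb E\Psi(1+\xi)=\int_0^1\mathbb E\{\xi\Psi'(1+u\xi)\}\,du\le\int_0^1\frac{u\sigma^2\,du}{1-2u^2\sigma^2}=-\frac14\log(1-2\sigma^2).\qquad\square$$

The last lemma adapts the classical separation and compactness argument of decision theory (Wald, 1950) to $\mathcal G[1]$. In the setting of Section 2.2, fix $M\in(0,\infty]$. Call $g[\hat\mu,\hat c]$ *feasible* if $\hat c\ge1$ and $\|\hat\mu-\hat\zeta\|^2\le M\hat c$ everywhere. The second constraint is void when $M=\infty$.

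**Lemma A.2.** *Let $\Theta\subset\mathbb R^n$ be nonempty and let $\bar\rho:\Theta\to\mathbb R$. Suppose that for each finitely supported prior $\pi$ on $\Theta$, some feasible rule has finite risk on $\Theta$ and Bayes risk at most $\int\bar\rho\,d\pi$. Then some feasible $g$ satisfies $\rho(\theta,g)\le\bar\rho(\theta)$ for all $\theta\in\Theta$.*

*Proof.* In the coordinates $(\lambda,\nu)=(1/\hat c,\hat\mu/\hat c)$ the loss is
$$\ell_\theta(\lambda,\nu)=\frac m2(\lambda-1-\log\lambda)+\frac{\|\nu-\lambda K\theta\|^2}{2r\lambda}.$$
Extended by $+\infty$ for $\lambda\le0$, it is nonnegative, jointly convex and lower semicontinuous. Feasibility becomes $0<\lambda\le1$ and $\|\nu-\lambda\hat\zeta\|^2\le M\lambda$, which are convex constraints.

Fix a finite $\Theta'\subset\Theta$ and $\epsilon>0$. Let $\mathcal R$ be the set of $z\in\mathbb R^{\Theta'}$ such that some feasible rule has risk at most $z$ on $\Theta'$. This set is nonempty, convex and closed under increasing coordinates.

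Suppose that $\bar\rho+\epsilon\notin\mathcal R$. Separation gives a nonzero $\pi$ with $\pi^\top z\ge\pi^\top(\bar\rho+\epsilon)$ for all $z\in\mathcal R$. Necessarily $\pi\ge0$, and after normalization it contradicts the hypothesis. So some feasible rule has risk at most $\bar\rho+\epsilon$ on $\Theta'$.

Now fix $\theta_0\in\Theta$, let $P_\theta$ be the law of $X$, and work in $L^2(P_{\theta_0};\mathbb R^{1+m})$. Let $C(\theta,\epsilon)$ consist of the pairs $(\lambda,\nu)$ in this space that are feasible almost everywhere and have risk at most $\bar\rho(\theta)+\epsilon$ at $\theta$.

These sets are convex, and they are also norm closed. Indeed, a convergent sequence has a subsequence converging almost everywhere, and the measures $P_\theta$ are equivalent. Fatou's lemma preserves the risk bound, which in turn forces $\lambda>0$ almost everywhere. The sets are therefore weakly closed.

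For a feasible rule, $\lambda\le1$ and $\|\nu-\lambda K\theta_0\|^2\le2r\ell_{\theta_0}$. So every feasible rule with finite risk at $\theta_0$ lies in the space, and $C(\theta_0,1)$ is bounded, hence weakly compact.

By the finite case, the sets $C(\theta,\epsilon)\cap C(\theta_0,1)$ have the finite intersection property. They therefore have a common element. Redefining it as $g[\hat\zeta,1]$ on a null set makes it feasible everywhere. $\square$
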